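# Geometric convergence of the Dickinson–Povh hierarchy and the complex solutions of the active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson and Povh introduced a hierarchy of linear programming bounds for polynomial optimisation, and gave an example in which the error halves at each level. We ask when such geometric convergence occurs, and what determines its ratio. For every feasible problem in their standard form with finitely many constraints, we show that the error at level $r$ is either geometrically small or bounded below by a power of $1/r$. The first case is characterised by a local condition at the minimisers. We then determine the ratio exactly, assuming that the linear independence constraint qualification holds on the feasible set, that the unique minimiser is a vertex with strict complementarity, and that pairwise products of constraints are included. The products are unnecessary if only equations and sign constraints are active. The ratio is governed by the other complex solutions of the active constraints. Finally, we show that positive semidefinite constraints of fixed order give geometric convergence whenever the standard second order conditions hold at all minimisers.

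**Keywords** real algebraic geometry; approximation hierarchy; polynomial optimisation; Pólya's theorem; rate of convergence

**Mathematics Subject Classification (2020)** 90C05; 90C23; 14P10

## 1 Introduction

Pólya's theorem states that a form which is positive on the standard simplex acquires nonnegative coefficients when multiplied by a high power of the sum of the variables. Dickinson and Povh extended this to subsets of the simplex described by polynomial inequalities [9]. In [8] they used the extension to build a hierarchy of linear optimisation problems whose values converge to the optimal value of a polynomial optimisation problem.

The known error bounds for hierarchies of this kind are inverse powers of the level $r$ [7, 10, 14, 16]. It is therefore surprising that in [8, Example 6.3] the error is of order $2^{-r}$. The feasible set there is a single ray, and nothing in its geometry suggests the number $2$. This raises the question studied here: *for which problems does the hierarchy converge geometrically, and where does the ratio come from?*

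### 1.1 Contribution

We consider feasible problems with finitely many constraints, in the form given in Subsection 1.3.

In Section 2 we answer the first half of the question, with no regularity assumption. Convergence is geometric if and only if, at each minimiser, the shifted objective is a combination of the generators of the hierarchy whose coefficients are rational functions positive at that point. Otherwise the error is at least $cr^{-k}$ for some $c,k>0$. In particular, rates such as $\exp(-\sqrt r)$ never occur.

In Section 3 we answer the second half when every feasible point is regular and the unique minimiser $a$ is a vertex with strict complementarity. Let $K$ be the feasible set, normalised to lie in the simplex $\Delta$. The error $\hat\varepsilon_r$ of the hierarchy with pairwise products of constraints satisfies

$$
\lim_{r\to\infty}\hat\varepsilon_r^{\,1/r}=\sup_{z\in W}\ \inf\Big\{\frac{a^u}{|z|^u}\ \Big|\ u\in\Delta,\ |z|^u\ge \max_{x\in K}x^u\Big\}.
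$$

Here $W$ consists of those complex zeros of the constraints active at $a$ at which the shifted objective fails to vanish, with multiplicities taken into account. The same formula holds without the products if only equations and sign constraints are active. For other active inequalities the products cannot in general be omitted (Example 5.4).

In Section 4 we show that the positive semidefinite variant from [8], whose blocks have fixed order, converges geometrically if all minimisers satisfy regularity, strict complementarity and second order sufficiency. Examples are given in Section 5, and earlier work is discussed in Section 6.

### 1.2 Notation

Let $n\ge2$, let $e\in\mathbb R^n$ be the all-ones vector, and put

$$
H:=\{x\in\mathbb R^n\mid e^Tx=1\},\qquad \Delta:=H\cap\mathbb R^n_+,\qquad \mathbb N^n_k:=\{\alpha\in\mathbb N^n\mid e^T\alpha=k\}.
$$

For $\alpha\in\mathbb N^n$ we write $|\alpha|=e^T\alpha$, whilst for a point $z\in\mathbb C^n$ we write $|z|=(|z_1|,\dots,|z_n|)$. For $x,u\in\mathbb R^n_+$ we let $x^u=\prod_jx_j^{u_j}$, where $0^0=1$.

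We work in the ring $A:=\mathbb R[x]/(e^Tx-1)$ of polynomial functions on $H$, and let $A_N$ denote its elements of degree at most $N$. Each of these is the restriction of a unique form of degree $N$. The Bernstein polynomials $B_\beta=\frac{N!}{\beta_1!\cdots\beta_n!}x^\beta$, for $\beta\in\mathbb N^n_N$, form a basis of $A_N$ and sum to one.

The letters $c$ and $C$ denote positive constants which are independent of the level.

### 1.3 The problem and its cones

Let $f_1,\dots,f_m$ be forms of positive degree, let $f_0=1$, and let $g_1,g_2$ be forms of degree $d\ge1$. We consider

$$
\lambda^*:=\min\{g_1(x)\mid x\in\mathbb R^n_+,\ g_2(x)=1,\ f_i(x)\ge0\text{ for } i=1,\dots,m\}.
$$

Bounded polynomial optimisation problems can be put in this form [8, Section 2]. The following is assumed throughout.

**Assumption 1.1.** The set $K:=\{x\in\Delta\mid f_i(x)\ge0\text{ for all }i\}$ is nonempty, and $g_2>0$ on $K$.

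The shifted objective $h:=g_1-\lambda^*g_2$ has minimum zero on $K$. We call its zeros in $K$ the *minimisers*.

We call the polynomials $x^\alpha f_i$ *generators*, and define the following polyhedral cones in $A_N$:

$$
P_N:=\operatorname{conic}\{x^\alpha\mid|\alpha|\le N\},\qquad M_N:=\operatorname{conic}\{x^\alpha f_i\mid 0\le i\le m,\ |\alpha|+\deg f_i\le N\}.
$$

Their unions over $N$ are denoted by $P$ and $M$. We have $P_kM_N\subseteq M_{k+N}$. As $e^Tx=1$ in $A$, the generators of degree exactly $N$ already generate $M_N$. Hence a form of degree $d$ lies in the cone $\mathcal G_r$ of [8] if and only if it lies in $M_{r+d}$. The error at level $r$ is

$$
\varepsilon_r:=\lambda^*-\sup\{\lambda\mid g_1-\lambda g_2\in M_{r+d}\}.
$$

**Theorem 1.2** (Pólya; Dickinson and Povh [9], see also [8, Theorem 3.1]). *If $p\in A$ is positive on $\Delta$ then $p\in P$. If $p$ is positive on $K$ then $p\in M$.*

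Let $\delta_N:=\inf\{\delta\mid h+\delta\in M_N\}$. This is nonnegative, nonincreasing in $N$, and attained when finite. Theorem 1.2 gives $g_2-c\in M$ and $C-g_2\in M$ for suitable constants, so

$$
c\,\varepsilon_r\le\delta_{r+d}\le C\varepsilon_r\qquad\text{for all large }r.\tag{1}
$$

A *state* of $M_N$ is a linear functional $L$ on $A_N$ with $L(1)=1$ which is nonnegative on $M_N$. The cone $M_N$ is closed and has $1$ in its interior. Thus $p\in M_N$ if and only if $L(p)\ge0$ for all states $L$.

An equation enters the problem as a pair of opposite inequalities. When speaking of *constraints*, we count such a pair as one equation, and we include the sign constraints $x_j\ge0$ among the inequalities. A point of $K$ is *regular* if the constraints active there have linearly independent gradients along $H$. Optimality conditions always refer to minimising $h$ over $K$.

## 2 When convergence is geometric

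**Definition 2.1.** A *local certificate* at $a\in\Delta$ is an identity $qh=\sum_ls_lv_l$ in $A$, with finitely many generators $v_l$, such that $q(a)>0$ and $s_l(a)>0$ for all $l$.

No condition is placed on the coefficients of $q$ and $s_l$, or on their values away from $a$.

**Theorem 2.2.** *Under Assumption 1.1 the following are equivalent:*

*i. $\varepsilon_r=O(\theta^r)$ for some $\theta\in(0,1)$.*

*ii. $\liminf_{r\to\infty}r^k\varepsilon_r=0$ for every $k\in\mathbb N$.*

*iii. There is a local certificate at every minimiser.*

We shall glue local certificates together using Bernstein polynomials. The next lemma shows that this causes only an exponentially small error.

**Lemma 2.3.** *Let $s\in A$ be positive on a compact set $U\subseteq\Delta$. There is $\tau\in(0,1)$ such that $B_\beta s+\tau^k\in P_{2k}$ for all large $k$ and all $\beta\in\mathbb N^n_k$ with $\beta/k\in U$.*

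*Proof.* Write $s=\sum_{\gamma\in\mathbb N^n_k}s_\gamma B_\gamma$. For the monomial $x^\alpha$, the coefficient of $B_\gamma$ is the ratio of falling factorials $\prod_j(\gamma_j)_{\alpha_j}/(k)_{|\alpha|}$. Hence $s_\gamma=s(\gamma/k)+O(1/k)$ uniformly in $\gamma$. The $s_\gamma$ are therefore bounded, and there is $\eta>0$ such that, for large $k$, the inequality $s_\gamma<0$ implies $\|\gamma-\beta\|_1\ge\eta k$.

We use the standard estimates [6, Theorem 11.1.4 and Lemma 11.6.1]

$$
B_\alpha(\alpha/N)\ge(N+1)^{-n},\qquad B_\alpha(x)\le\exp\big(-\tfrac N2\|x-\alpha/N\|_1^2\big)\qquad(\alpha\in\mathbb N^n_N,\ x\in\Delta).
$$

We have $B_\beta B_\gamma=\pi_\gamma B_{\beta+\gamma}$ for some $\pi_\gamma>0$. Evaluating at $(\beta+\gamma)/(2k)$ shows that $\pi_\gamma\le(2k+1)^n\exp(-k\eta^2/8)$ whenever $s_\gamma<0$. Take $\tau\in(\exp(-\eta^2/8),1)$. For large $k$, all Bernstein coefficients of $B_\beta s$ in degree $2k$ are then at least $-\tau^k$. $\square$

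*Proof of Theorem 2.2.* By (1) we may work with $\delta_N$. Clearly i implies ii.

**ii ⇒ iii.** Call a sequence *negligible* if it is $O(N^{-k})$ for every $k$. By ii, we can restrict $N$ to an infinite set along which $\delta_N$ is negligible.

Let $a$ be a minimiser, with maximal ideal $\mathfrak m\subset A$, and let $Z=\{j\mid a_j=0\}$. Let $\Gamma$ be the countable set of pairs $\gamma=(\beta,i)$, where $\beta\in\mathbb N^n$ is supported in $Z$ and $0\le i\le m$. Put $v_\gamma=x^\beta f_i$. Collecting terms gives

$$
h+\delta_N=\sum_{\gamma\in\Gamma}s_{\gamma,N}v_\gamma,
$$

where $s_{\gamma,N}$ has nonnegative coefficients, has degree at most $N$, and involves only the variables $x_j$ with $j\notin Z$. Checking each monomial shows that

$$
|\partial^\nu s_{\gamma,N}(a)|\le(CN)^{|\nu|}s_{\gamma,N}(a)\qquad\text{for all }\nu\in\mathbb N^n.\tag{2}
$$

By a diagonal argument, we may assume that $\log s_{\gamma,N}(a)/\log N$ converges in $[-\infty,\infty]$ for every $\gamma$. Let $\Gamma^+$ be the set of those $\gamma$ for which the limit is not $-\infty$, and let $\Gamma_k^+$ be its finite subset where $|\beta|<k$. Let $J$ be the ideal generated by the $v_\gamma$ with $\gamma\in\Gamma^+$.

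Fix $k$. If $|\beta|\ge k$ then $v_\gamma\in\mathfrak m^k$. By (2), we therefore have

$$
h=\sum_{\gamma\in\Gamma_k^+}s_{\gamma,N}v_\gamma+\xi_N
$$

in the finite-dimensional space $A/\mathfrak m^k$, with $\xi_N$ negligible. The image of $J$ in this space is a closed subspace, so it contains $h$, and hence also $\xi_N$. Using a fixed linear right inverse, we can write $\xi_N=\sum_{\gamma\in\Gamma_k^+}t_{\gamma,N}v_\gamma$ with negligible $t_{\gamma,N}\in A/\mathfrak m^k$. For large $N$, each $s_{\gamma,N}+t_{\gamma,N}$ with $\gamma\in\Gamma_k^+$ is positive at $a$. Thus for every $k$ there are $s_\gamma\in A$ with

$$
h-\sum_{\gamma\in\Gamma_k^+}s_\gamma v_\gamma\in\mathfrak m^k,\qquad s_\gamma(a)>0.\tag{3}
$$

We now pass to the local ring $A_{\mathfrak m}$. There, (3) and Krull's intersection theorem give $h\in J$. By the Artin–Rees lemma we have $J\cap\mathfrak m^k\subseteq\mathfrak mJ$ for large $k$ (see [2, Chapter 10] for both results). Choose such a $k$, large enough that the $v_\gamma$ with $\gamma\in\Gamma_k^+$ generate $J$. The difference in (3) then equals $\sum_{\gamma\in\Gamma_k^+}t_\gamma v_\gamma$, for some $t_\gamma\in A_{\mathfrak m}$ vanishing at $a$. Clearing denominators in $h=\sum(s_\gamma+t_\gamma)v_\gamma$ gives a local certificate.

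**iii ⇒ i.** First note that there is a local certificate at every $a\in\Delta$. If $h(a)>0$, use $h=hf_0$. If $f_i(a)<0$, use $h=(h-Cf_i)f_0+Cf_i$ with $C$ large. All remaining points are minimisers. Hence $\Delta$ is covered by finitely many compact sets $U$, each having an identity $qh=\sum_ls_lv_l$ with $q$ and all $s_l$ positive on $U$.

Fix one such $U$. After scaling the identity, Theorem 1.2 gives $p:=1-q\in P$. Choose $\rho\in(0,1)$ with $p<\rho$ on $U$. Choose $C\ge1$ and $n_0$ such that

$$
p,\ C-p,\ C+h,\ C-v_l\in P_{n_0},\qquad v_l\in M_{n_0}.
$$

Let $\tau$ be given by Lemma 2.3 for $\rho-p$ and all the $s_l$. Put $T=\lfloor\eta k\rfloor$, with $\eta>0$ so small that $n_0(T+1)\le k$ and $C^T\le\tau^{-k/2}$ for large $k$.

Let $L$ be a state of $M_{3k}$, and let $\beta\in\mathbb N^n_k$ with $\beta/k\in U$. For $t<T$ we have $L(p^t)\le C^t$ and $L(p^tv_l)\le C^{t+1}$. Multiplying the inclusions of Lemma 2.3 by $p^tv_l$ and by $p^t$ respectively gives

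$$
L(B_\beta s_lp^tv_l)\ge-\tau^{k/2},\qquad L(B_\beta p^{t+1})\le\rho L(B_\beta p^t)+\tau^{k/2}.
$$

As $L(B_\beta)\le1$, the second inequality gives $L(B_\beta p^T)\le\rho^T+T\tau^{k/2}$. We also have $L(B_\beta p^Th)\ge-CL(B_\beta p^T)$. The identity

$$
h=p^Th+\sum_{t<T}\sum_lp^ts_lv_l
$$

now yields $L(B_\beta h)\ge-C\rho^T-O(T\tau^{k/2})$, uniformly in $L$ and $\beta$. Summing such bounds over the at most $(k+1)^n$ elements of $\mathbb N^n_k$ shows that $\delta_{3k}$ is exponentially small in $k$. As $\delta_N$ is nonincreasing, i follows. $\square$

**Corollary 2.4.** *Suppose that some isolated minimiser $a$ is regular and has fewer than $n-1$ active constraints. Then $\varepsilon_r\ge cr^{-k}$ for some $c,k>0$ and all $r\ge1$.*

*Proof.* Suppose that there is a local certificate at $a$. Evaluating it at $a$ shows that each generator in it vanishes there, and so is a multiple of an active constraint. Hence, near $a$, the function $h$ vanishes wherever all the active constraints do. These points form a feasible manifold of positive dimension, which contradicts $a$ being isolated. Statement ii of Theorem 2.2 therefore fails. $\square$

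## 3 The ratio at a vertex

Corollary 2.4 directs us to vertices. In this section we assume the following.

**Assumption 3.1.** Every point of $K$ is regular.

**Assumption 3.2.** There is a unique minimiser $a$. Exactly $n-1$ constraints $\phi_1,\dots,\phi_{n-1}$ are active at $a$, and the inequalities among them have positive Lagrange multipliers.

In [8, Subsection 5.2] it is proposed to add the redundant constraints $f_if_j\ge0$. We write $\hat M_N$, $\hat M$, $\hat\delta_N$ and $\hat\varepsilon_r$ for the objects obtained by adding these for all $1\le i\le j\le m$. The assumptions continue to refer to the original constraints.

Let $I=(\phi_1,\dots,\phi_{n-1})\subset A$, and let $V$ be its zero set in $\{z\in\mathbb C^n\mid e^Tz=1\}$. Let $\mathcal O_z$ denote the localisation of $A\otimes\mathbb C$ at $z$. We define the set of *spurious solutions* as

$$
W:=\{z\in V\mid h\notin I\mathcal O_z\}.
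$$

This is the zero set of the ideal quotient $(I:h)$. If all points of $V$ are simple solutions, then $W=\{z\in V\mid h(z)\ne0\}$. However, we allow multiple solutions and components of positive dimension.

For $u\in\mathbb R^n_+$ and $z\in V$ we define

$$
\kappa(u):=\max_{x\in K}x^u,\qquad\vartheta(z):=\inf\Big\{\frac{a^u}{|z|^u}\ \Big|\ u\in\Delta,\ |z|^u\ge\kappa(u)\Big\},\qquad\vartheta^*:=\sup_{z\in W}\vartheta(z),
$$

with $\vartheta^*=0$ if $W=\emptyset$. Since $\log\kappa$ is convex, $\log\vartheta(z)$ is the value of a convex optimisation problem.

**Theorem 3.3.** *Under Assumptions 1.1, 3.1 and 3.2 we have:*

*i. $\lim_{r\to\infty}\hat\varepsilon_r^{\,1/r}=\vartheta^*$.*

*ii. If $W=\emptyset$ then $\hat\varepsilon_r=0$ for large $r$. Otherwise $0<\vartheta^*<1$.*

*iii. If each $\phi_j$ is an equation or a sign constraint, then i and ii also hold for $\varepsilon_r$.*

*iv. In all cases, $\vartheta^*\le\liminf_r\varepsilon_r^{1/r}\le\limsup_r\varepsilon_r^{1/r}<1$.*

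We first collect some consequences of the assumptions.

- The set $K^\circ$ of points of $K$ at which all inequality constraints are strict is dense in $K$. In particular $\kappa>0$.
- At each $y\in V\cap K$ the active constraints are exactly the $\phi_j$. They are local coordinates on $H$, in which $K$ is locally an orthant in a coordinate subspace. Thus $V\cap K$ is finite, and $I\mathcal O_y$ is the maximal ideal of $\mathcal O_y$.
- We have $h(x)\ge c\|x-a\|$ on $K$.

For $z\in V$, put $u^0=|z|/\|z\|_1$. We have $\|z\|_1\ge1$, with equality only if $z\in\Delta$. The weighted arithmetic–geometric mean inequality therefore gives

$$
x^{u^0}\le|z|^{u^0}\quad\text{for all }x\in\Delta,\text{ with equality only if }x=z.\tag{4}
$$

So the problem defining $\vartheta(z)$ is feasible, and $\vartheta(z)\le1$ because $a\in K$. Every feasible $u$ satisfies $\operatorname{supp}u\subseteq\operatorname{supp}z\subseteq\operatorname{supp}a$, which implies that $\vartheta(z)>0$.

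### 3.1 The lower bound

The idea is to give a spurious solution a signed weight of size $\theta^N$. On each generator this must be outweighed either by a unit mass at $a$, or by masses of order $\theta^N$ elsewhere in $K$. The second possibility is the source of $\kappa$ in the formula.

**Lemma 3.4.** *If $z\in W$ and $0<\theta<\vartheta(z)$, then $\hat\delta_N\ge\theta^N/4$ for all large $N$.*

*Proof.* Let $\mathfrak m_z$ be the maximal ideal of $\mathcal O_z$. By Krull's intersection theorem, $h\notin I\mathcal O_z+\mathfrak m_z^k$ for some $k$. Hence there is a linear functional $D:A\to\mathbb R$ with $D(I)=\{0\}$ and $D(h)=-1$, which is the real part of a finite linear combination of derivatives at $z$. For a fixed polynomial $f$ and fixed $\eta>0$, Cauchy's estimates give

$$
|D(x^\alpha f)|\le C(|z|+\eta e)^\alpha\qquad\text{for all }\alpha\in\mathbb N^n.\tag{5}
$$

Let $\Delta_a=\{u\in\Delta\mid\operatorname{supp}u\subseteq\operatorname{supp}a\}$. For each $u\in\Delta_a$, either $|z|^u<\kappa(u)$ or $|z|^u<a^u/\theta$. So $|z|^u<b^u$ for some $b\in K^\circ\cup\{a/\theta\}$. For suitable $\eta>0$ and $\tau\in(0,1)$ we then have $(|z|+\eta e)^u<\tau b^u$, and this persists on a neighbourhood of $u$ in $\Delta_a$. By compactness, there are a finite set $X\subset K^\circ$ and a single pair $\eta,\tau$ such that

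$$
(|z|+\eta e)^\alpha\le\tau^{|\alpha|}\Sigma(\alpha),\qquad\text{where }\ \Sigma(\alpha):=\theta^{-|\alpha|}a^\alpha+\sum_{b\in X}b^\alpha,\tag{6}
$$

for all $\alpha$ supported in $\operatorname{supp}a$. Choose $\omega>0$ with $\omega\sum_{b\in X}h(b)\le1/2$, and define

$$
L(p):=p(a)+\theta^N\Big(D(p)+\omega\sum_{b\in X}p(b)\Big).
$$

Consider a generator $x^\alpha f$ of $\hat M_N$ of degree $N$, where $f=f_if_j$ and $0\le i\le j\le m$. If it vanishes at $a$, then it lies in $I$, and so $L(x^\alpha f)\ge0$. Otherwise $\alpha$ is supported in $\operatorname{supp}a$, and $f$ is positive on $X\cup\{a\}$. For large $N$, (5) and (6) then give

$$
\theta^{-N}L(x^\alpha f)\ge(c-C\tau^{|\alpha|})\Sigma(\alpha)\ge0.
$$

Thus $L$ is nonnegative on $\hat M_N$. As $L(1)\le2$ for large $N$, we obtain $0\le L(h+\hat\delta_N)\le-\theta^N/2+2\hat\delta_N$. $\square$

### 3.2 The upper bound

Fix $\theta$ with $\vartheta^*<\theta<1$. (The proof of Theorem 3.3 will begin by showing that such $\theta$ exist.) Let $Y=(V\cap K)\setminus\{a\}$, and let $\mathfrak n\subseteq A$ be the ideal of polynomials vanishing on $Y$. As $h>0$ on $Y$, we have $Y\subseteq W$. We shall treat $Y$ and $W\setminus K$ separately, and then combine the two.

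The following lemma is the only place where the products are needed.

**Lemma 3.5.** *If $p\in I$ and $p(x)\ge c\operatorname{dist}(x,V\cap K)$ on $K$, then $p\in\hat M$. If each $\phi_j$ is an equation or a sign constraint, then $p\in M$.*

*Proof.* We claim that for each $y\in K$ there is a representation $p=\sum_js_j\phi_j$ with $s_j(y)>0$ whenever $\phi_j$ is an inequality. Start from any representation. If $y\in V$, the claim follows by approaching $y$ along the edge of $K$ on which only $\phi_j$ is nonzero.

If $y\notin V$, let $F=\sum_j\phi_j$, so that $F(y)>0$ and $p(y)>0$. Put $t_j=p(y)/F(y)-s_j(y)$, and note that $\sum_jt_j\phi_j(y)=0$. Replace $s_j$ by

$$
s_j+\frac{t_jF-\sum_it_i\phi_i}{F(y)}.
$$

This leaves $\sum_js_j\phi_j$ unchanged, and gives every multiplier the value $p(y)/F(y)$ at $y$. The claim is proved.

Each such representation keeps its positivity near $y$. Cover $K$ by finitely many of these neighbourhoods, and take a subordinate continuous partition of unity. Approximate it uniformly on $K$ by polynomials whose sum is exactly $1$. Combining the representations with these weights gives $p=\sum_js_j\phi_j$, with $s_j>0$ on $K$ for every inequality $\phi_j$.

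For these $j$ we have $s_j\in M$ by Theorem 1.2. So $s_j\phi_j\in\hat M$, and $s_j\phi_j\in M$ if $\phi_j$ is a sign constraint. If $\phi_j$ is an equation, then $A\phi_j\subseteq M$ because $A=P-P$. $\square$

**Lemma 3.6.** *If $Y\neq\emptyset$, there are $k\ge1$ and $R\in P_k$ such that $R(a)<\theta^k$, $R=1$ on $Y$, and $1-R(x)\ge c\operatorname{dist}(x,Y)$ on $K$.*

*Proof.* For $y\in Y$, choose $u\in\Delta$ with $y^u=\kappa(u)$ and $a^u<\theta y^u$. For $t\in\mathbb N$ let $\gamma=\lceil tu\rceil$, rounded componentwise. As $\operatorname{supp}u\subseteq\operatorname{supp}y$, we have

$$
x^\gamma/y^\gamma\le(x^u/y^u)^t\exp(C\|x-y\|)\qquad\text{on }K,
$$

with $C$ independent of $t$.

For small $\eta>0$, the polynomial $p_y=1-\eta\big(\sum_j\phi_j+\|x-y\|^2\big)$ is positive on $\Delta$, and so lies in $P$. It satisfies $p_y(y)=1$, and the local description of $K$ gives $p_y(x)\le\exp(-c\|x-y\|)$ on $K$. Let $R_y=p_y^\nu x^\gamma/y^\gamma$, where $\nu$ is a fixed integer with $\nu c\ge C+1$. Then $R_y\in P_{t+O(1)}$ and $R_y(a)\le(a^u/y^u)^t$. Taking $t$ large, we obtain one $k'$ such that, for all $y\in Y$,

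$$
R_y\in P_{k'},\qquad R_y(y)=1,\qquad R_y(a)<\theta^{k'},\qquad R_y(x)\le\exp(-\|x-y\|)\ \text{ on }K.
$$

As $l\to\infty$, the matrix $(R_{y'}(y)^l)_{y,y'\in Y}$ tends to the identity. So there are weights $\omega_y\to1$ for which $R=\sum_y\omega_yR_y^l$ equals $1$ on $Y$. For large $l$ we have $R\in P_{lk'}$ and $R(a)<\theta^{lk'}$.

Fix disjoint closed balls of radius $\rho>0$ about the points of $Y$. On the part of $K$ outside them, $R\to0$ uniformly. If $x\in K$ is in the ball about $y$, and $y'\ne y$, then

$$
|R_{y'}(x)^l-R_{y'}(y)^l|\le Cl\exp(-(l-1)\rho)\,\|x-y\|.
$$

Hence $1-R(x)\ge\omega_y\big(1-\exp(-\|x-y\|)\big)-o(1)\|x-y\|$, uniformly in such $x$. Any sufficiently large $l$ therefore gives the result, with $k=lk'$. $\square$

**Lemma 3.7.** *If $p\,\mathfrak n\subseteq I$ and $p(x)\ge c\|x-a\|$ on $K$, then $p+C\theta^N\in\hat M_N$ for some $C$ and all large $N$.*

*Proof.* Take $R$ and $k$ from Lemma 3.6, or $R=0$ and $k=1$ if $Y=\emptyset$. Put $\rho=\theta^k$. Lemma 3.5 gives $p(1-R)\in\hat M$. For large $C_0$, the polynomial $C_0p+\rho-R$ is positive on $K$, and so also lies in $\hat M$. Let both belong to $\hat M_{n_0}$. For all $t\in\mathbb N$,

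$$
C_0p+(\rho-R)R^t=(C_0p+\rho-R)R^t+C_0p(1-R)\sum_{j<t}R^j\in\hat M_{n_0+kt}.
$$

Multiplying by $\rho^{T-1-t}$, summing over $t<T$ and adding $R^T$ gives

$$
C_0(1+\rho+\dots+\rho^{T-1})\,p+\rho^T\in\hat M_{n_0+kT}.
$$

The result follows on taking $T=\lfloor(N-n_0)/k\rfloor$. $\square$

We deal with all the infeasible spurious solutions at once, by a spectral radius argument.

**Lemma 3.8.** *There are $k\ge1$ and a form $S=\sum_{\alpha\in\mathbb N^n_k}S_\alpha x^\alpha$ with $(1-S)h\,\mathfrak n\subseteq I$, such that $Q=\sum_\alpha|S_\alpha|x^\alpha$ satisfies $Q\le1/8$ on $K$ and $Q(a)\le\theta^k/8$.*

*Proof.* Let $\mathfrak a=(I:h\mathfrak n)$. This ideal contains $(I:h)$, and $h\mathfrak n\subseteq I\mathcal O_y$ for all $y\in V\cap K$. So all its zeros lie in $W\setminus K$. If $\mathfrak a=A$, take $S=0$.

Otherwise, for $u\in\mathbb R^n_+$ let $w(u)=\max\{x^u\mid x\in K\cup\{a/\theta\}\}$. This function is positive and satisfies $w(u+u')\le w(u)w(u')$. Hence the complex power series with $\|p\|_w:=\sum_\alpha|p_\alpha|w(\alpha)<\infty$ form a commutative unital Banach algebra $\mathcal B$. Let $\mathfrak j$ be the complex span of the real forms whose restriction to $H$ lies in $\mathfrak a$. It is a homogeneous ideal of $\mathbb C[x]$, and its closure $\bar{\mathfrak j}$ is a proper ideal of $\mathcal B$.

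We claim that $|\chi(e^Tx)|<1$ for every character $\chi$ of $\mathcal B/\bar{\mathfrak j}$. Suppose not, and put $z_j=\chi(x_j)/\chi(e^Tx)$. Then $z$ is a zero of $\mathfrak a$, so $z\in W\setminus K$. Characters have norm one, so $|z^\alpha|\le w(\alpha)$ for all $\alpha\in\mathbb N^n$. Taking $\alpha=\lceil tu\rceil$, extracting $t$-th roots and letting $t\to\infty$ gives

$$
|z|^u\le\max\{\kappa(u),\,a^u/\theta\}\qquad\text{for all }u\in\Delta.\tag{7}
$$

As $\vartheta(z)<\theta$, there is $u^1\in\Delta$ with $|z|^{u^1}\ge\kappa(u^1)$ and $|z|^{u^1}>a^{u^1}/\theta$. As $z\notin K$, (4) gives $|z|^{u^0}>\kappa(u^0)$. By the convexity of $\log\kappa$, the point $u=(1-s)u^1+su^0$ violates (7) for small $s>0$. This proves the claim.

The spectrum of an element of a commutative unital Banach algebra is the compact set of its values under the characters [17, Chapters 10 and 11]. By the spectral radius formula, $(e^Tx)^k\to0$ in $\mathcal B/\bar{\mathfrak j}$. So there are $k\ge1$ and $q\in\mathfrak j$ with $\|(e^Tx)^k-q\|_w\le1/8$. Let $S$ be the real part of the degree $k$ component of $(e^Tx)^k-q$. Then $1-S\in\mathfrak a$, and $Q\le\|S\|_w\le1/8$ on $K\cup\{a/\theta\}$. $\square$

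**Lemma 3.9.** *We have $\hat\delta_N=O(\theta^N)$.*

*Proof.* Take $k$, $S$ and $Q$ from Lemma 3.8, and put $G=(1-S)h$. Both $G$ and $(\frac14-Q)G$ satisfy the hypotheses of Lemma 3.7. Moreover, $CG+\theta^k/4-Q$ is positive on $K$ for large $C$. We can therefore fix $C$, and then $n_0$, such that $C^2\theta^{n_0}\le1/144$ and, for all $j\ge n_0$,

$$
G+C\theta^j,\qquad(\tfrac14-Q)G+C\theta^j,\qquad CG+\tfrac14\theta^k-Q,\qquad C\pm h\qquad\in\hat M_j.\tag{8}
$$

Let $N=n_0+kT$, and let $L$ be a state of $\hat M_N$. For $0\le t\le T$ define

$$
\eta_t=C\theta^{N-kt},\qquad b_t=L(GQ^t),\qquad\mu_t=\eta_tL(Q^t)\ge0,\qquad E_t=b_t^++12\mu_t,
$$

where $b_t^+=\max\{b_t,0\}$. For $t<T$, take $j=N-kt$ in (8), and multiply the second and third polynomials by $Q^t$. This gives

$$
b_{t+1}\le\tfrac14b_t+\mu_t,\qquad\mu_{t+1}\le\tfrac14\mu_t+C\eta_{t+1}b_t\le\tfrac14\mu_t+\tfrac1{144}b_t^+.
$$

Consequently $E_{t+1}\le E_t/3$.

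Next, note that $Q^t\pm S^t\in P_{kt}$. Applying $L$ to $(G+\eta_t)(Q^t+S^t)$ gives

$$
L(GS^t)\ge-b_t-2\mu_t\ge-3^{-t}E_0.
$$

Applying $L$ to $(C+h)(Q^T+S^T)+(C-h)(Q^T-S^T)$ gives

$$
L(hS^T)\ge-CL(Q^T)=-\theta^{-n_0}\mu_T\ge-\theta^{-n_0}3^{-T}E_0.
$$

Finally, we have $h=G+\sum_{t=1}^{T-1}GS^t+hS^T$, and $b_0\ge-\eta_0$ by (8). Once $\theta^{-n_0}3^{-T}\le1/2$, it follows that

$$
L(h)\ge b_0-E_0=\min\{b_0,0\}-12\eta_0\ge-13C\theta^N.
$$

Hence $\hat\delta_N\le13C\theta^N$ for these $N$, and monotonicity completes the proof. $\square$

*Proof of Theorem 3.3.* We begin with iv. The $\phi_j$ generate the maximal ideal of the local ring at $a$. So $qh=\sum_js_j\phi_j$, where $q(a)=1$ and the $s_j(a)$ are the Lagrange multipliers. For an equation, write $s_j\phi_j=(C+s_j)\phi_j+C(-\phi_j)$ with $C$ large. This produces a local certificate, so Theorem 2.2 gives the last inequality in iv. The first follows from Lemma 3.4, (1) and $\varepsilon_r\ge\hat\varepsilon_r$. In particular $\vartheta^*<1$.

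Statement i now follows from Lemmas 3.4 and 3.9, together with (1).

For ii, if $W=\emptyset$ then $h\in I$ and $Y=\emptyset$, so Lemma 3.5 gives $h\in\hat M$. If $W\ne\emptyset$, we have already seen that $0<\vartheta^*<1$.

For iii, the second part of Lemma 3.5 allows $\hat M$ to be replaced by $M$ throughout Subsection 3.2. The lower bound is given by iv. $\square$

## 4 Adding positive semidefinite constraints

The positive semidefinite variant in [8, Subsection 5.2] uses blocks of order $n$ at every level. Its certificates may contain the additional terms $x^\alpha\ell(x)^2$, for arbitrary linear forms $\ell$. We denote its error by $\varepsilon_r^{\rm psd}$. Assumptions 3.1 and 3.2 are not needed here.

**Theorem 4.1.** *Suppose that Assumption 1.1 holds, and that every minimiser is regular and satisfies strict complementarity and the second order sufficient condition. Then $\varepsilon_r^{\rm psd}=O(\theta^r)$ for some $\theta\in(0,1)$.*

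*Proof.* The minimisers are isolated, and so there are finitely many of them. Let $a$ be one, with active constraints $\phi_j$ and multipliers $\nu_j$. For large $C$, the polynomial

$$
p=h-\sum_j(\nu_j-C\phi_j)\phi_j
$$

has zero value, zero gradient and positive definite Hessian at $a$ along $H$. Hence there are linear forms $\ell_1,\dots,\ell_{n-1}$ vanishing at $a$, and a symmetric matrix $S$ over $A$ which equals the identity at $a$, such that $p=\sum_{i,j}S_{ij}\ell_i\ell_j$. With $\eta=1/(2n)$ we have

$$
p=\sum_{i<j}\Big[\big(\eta+\tfrac12S_{ij}\big)(\ell_i+\ell_j)^2+\big(\eta-\tfrac12S_{ij}\big)(\ell_i-\ell_j)^2\Big]+\sum_i\big(S_{ii}-2(n-2)\eta\big)\ell_i^2,
$$

and all these multipliers are positive at $a$.

Add the finitely many squares arising from all the minimisers to the list of the $f_i$. This does not change $K$. Treating equations as in the proof of Theorem 3.3, we now have a local certificate at every minimiser. By Theorem 2.2 the enlarged linear hierarchy converges geometrically, and its certificates are all available to the positive semidefinite hierarchy. $\square$

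If one of these minimisers has fewer than $n-1$ active constraints, then Corollary 2.4 also applies. To reach accuracy $\varepsilon$, the linear hierarchy then needs a level of order at least $\varepsilon^{-1/k}$ for some $k$, whereas level $O(\log(1/\varepsilon))$ suffices with blocks of order $n$.

## 5 Examples

All our examples have $n=2$. Note that if $K=\{a\}$, then the definition of $\vartheta$ reduces to $\vartheta(z)=\min\{a_j/|z_j|\mid z_j\ne0\}$.

**Example 5.1** (The ratio $1/2$). The constraints in [8, Example 6.3] are $x_2(x_2-x_1)=0$ and $x_1(2x_2-x_1)\ge0$. We have $K=\{a\}$, where $a=(\frac12,\frac12)$, and only the equation is active. Its other solution is $z=(1,0)$, for which $\vartheta(z)=\frac12$. Thus $\varepsilon_r^{1/r}\to\frac12$ if $h(1,0)\ne0$, and convergence is finite otherwise. This accounts for the term $2^{-r}$ found in [8].

**Example 5.2** (Nonreal solutions). Let $g_1=x_1$ and $g_2=x_1+x_2$, with the single equation $x_1^q=x_2^q$, where $q\ge3$. Again $K=\{(\frac12,\frac12)\}$. The spurious solutions are $z=(\zeta,1)/(1+\zeta)$, where $\zeta^q=1$ and $\zeta\ne\pm1$. We have $\vartheta(z)=|1+\zeta|/2$, and so

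$$
\lim_{r\to\infty}\varepsilon_r^{1/r}=\cos(\pi/q).
$$

With the feasible set and the objective fixed, the ratio can thus be arbitrarily close to one.

**Example 5.3** (Dependence on an inactive constraint). Keep the same objective, and take the single constraint $(2x_1-x_2)(x_1^2+x_2^2)\ge0$. Then

$$
K=\{x\in\Delta\mid x_1\ge\tfrac13\},\qquad a=(\tfrac13,\tfrac23),\qquad W=\{\tfrac12(1\pm\mathrm i,\,1\mp\mathrm i)\}.
$$

For $u=(1-s,s)$ and $z\in W$, we have $|z|^u=2^{-1/2}$ and $a^u=2^s/3$. For $s\le\frac23$ we have $\kappa(u)=s^s(1-s)^{1-s}$. The smallest feasible $s$ is therefore the number $s_0\approx0.1100$ whose binary entropy is $\frac12$, and

$$
\lim_{r\to\infty}\hat\varepsilon_r^{\,1/r}=2^{s_0+1/2}/3\approx0.5088.
$$

Now add the constraint $2x_2-x_1\ge0$. This changes neither $a$ nor $W$. However, it gives $\kappa(1,0)=\frac23<2^{-1/2}$, so $s=0$ becomes feasible and the ratio falls to $\sqrt2/3\approx0.4714$.

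**Example 5.4** (The need for products). Let

$$
f_1=3x_1-x_2,\qquad f_2=x_2-x_1,\qquad g_1=(3x_2-x_1)f_1,\qquad g_2=(x_1+x_2)^2.
$$

Then $a=(\frac14,\frac34)$ and $h=g_1\in I$, so $\hat\varepsilon_r=0$ for large $r$. On the other hand, the functional $L(p)=p(a)+4^{-N}p(1,0)$ is nonnegative on every generator of $M_N$, and $L(h)=-3\cdot4^{-N}$. Hence $\delta_N\ge4^{-N}$, although $\vartheta^*=0$. The hypothesis in Theorem 3.3 iii therefore cannot simply be dropped.

## 6 Relation to previous work

### 6.1 Error bounds for linear hierarchies

Over the whole simplex, the error of Pólya's hierarchy is $O(1/r)$ [7, 16]. For the Dickinson–Povh hierarchy, Mai, Magron, Lasserre and Toh [14] proved a bound $O(r^{-1/c})$ when the feasible set has nonempty interior. Heijmans-Kuryatnikova, Vera and Zuluaga [10] recently obtained degree bounds $O(\varepsilon^{-2\mathbf L})$ for the related Krivine–Stengle and extended Handelman certificates, where $\mathbf L$ is a Łojasiewicz exponent.

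These results need no optimality conditions, and they remain the relevant estimates when a local certificate is missing. Theorem 2.2 identifies exactly the problems on which the Dickinson–Povh hierarchy is faster than every bound of this type. We are not aware of an earlier characterisation of this kind, or of an earlier formula for the ratio beyond individual examples.

### 6.2 Exact certificates

Lasserre [12, 13] observed that exactness of linear relaxations is obstructed by other real points at which the active constraints vanish. This is the closest precursor of the set $W$. Theorem 3.3 shows that nonreal points also obstruct exactness. Under its hypotheses, $W$ is the complete obstruction and determines the exponential size of the error.

Exact representations of polynomials with zeros were studied by Schweighofer [18], by Castle, Powers and Reznick [5], and by Burgdorf, Scheiderer and Schweighofer [4]. Identities with multipliers that are positive at the zeros appear in [4, 18], and Definition 2.1 is a pointwise version of this idea. Lemma 3.5 is a variant of those criteria. Its gluing argument is in the spirit of the basic lemma of Kuhlmann, Marshall and Schwartz [11]. Example 5.1 shows that local certificates alone do not give exactness, whilst Theorem 2.2 shows that they correspond precisely to geometric convergence.

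For a feasible point $z$, the set of $u$ in the definition of $\vartheta(z)$ is the logarithmic Voronoi cell of $z$, in the sense of Alexandr and Heaton [1].

### 6.3 Sums of squares

Under the optimality conditions of Theorem 4.1 and an archimedean assumption, Nie [15] proved finite convergence of Lasserre's hierarchy. Bach and Rudi [3] gave explicit exponential rates on the torus and the hypercube under similar conditions. In both cases the order of the blocks grows with the level, whereas in Theorem 4.1 it stays equal to $n$.

## 7 Conclusions

For feasible problems with finitely many constraints, the Dickinson–Povh hierarchy converges either geometrically or no faster than an inverse polynomial, and a local condition decides which. The ratio, in contrast, is a global quantity. Under the hypotheses of Theorem 3.3, it is determined by the minimiser, the spurious complex solutions and the maxima of monomials over the feasible set.

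We have not determined the ratio when there are several minimisers, when general active inequalities are used without products, or for the positive semidefinite variant. Example 5.4 indicates that, without products, real points outside $V$ must also be taken into account.
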